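\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb}
\usepackage[leqno]{amsmath}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Claim}[Th]{Claim}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}

\newenvironment{claimproof}
  {\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}
\newcommand{\problem}[3]{\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
  \textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Goal:} #3
  \end{minipage}}\end{center}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}

\title{Short proofs for vertex deletion and preference\\
modification in stable matching problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
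\maketitle

\begin{abstract}
A roommates instance with strict preferences may have no stable matching, but it acquires one when an agent is deleted from every odd cycle of length at least three of a stable partition. No smaller set of agents has this effect. The result goes back to Tan, and B\'erczi, Cs\'aji and Kir\'aly gave it a direct proof.

We give a shorter proof based on one observation: from each pair of a matching that is stable after the deletion, one agent can be selected so that no two selected agents are consecutive on a cycle of the partition. The theorem follows because an independent set contains less than half of an odd cycle.

We also simplify the algorithms of the same authors for making a given maximal capacitated matching weakly stable through a change of the preference values of minimum $\ell_1$-norm. In bipartite graphs, one minimum cut computation replaces their linear programs and submodular minimization. Applied to the bipartite double cover, it yields a $2$-approximation in general graphs.
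\end{abstract}

\section{Introduction}
\label{sec:intro}

Gale and Shapley~\cite{GS} proved that every marriage instance has a stable matching, and observed that a roommates instance need not have one. The book of Manlove~\cite{Manlove} describes the theory that has grown out of these two facts.

When a market has no stable outcome, or the desired outcome is unstable, it is natural to ask for the smallest intervention that repairs it. B\'erczi, Cs\'aji and Kir\'aly~\cite{BCK} studied several questions of this kind. Their leading theorem, which is our main subject, says that deleting one agent from each odd cycle of length at least three of a stable partition is a smallest deletion that leaves an instance with a stable matching. We also treat their algorithms for the cheapest modification of preference values.

\paragraph{Previous work.}

Tan~\cite{Tan90} found a largest set of pairs that are stable among themselves by modifying Irving's algorithm~\cite{Irving}. He also introduced stable partitions~\cite{Tan91a} and related them to this problem~\cite{Tan91b}. A second route to the lower bound on the number of deleted agents uses a theorem of Tan and Hsueh~\cite{TH}: deleting one agent destroys at most one odd cycle. Chen and Schlotter~\cite{CS}, whose account of these results we follow, argue in this way. The deduction is immediate, but the theorem behind it comes from the analysis of an algorithm that updates a stable partition. Glitzner~\cite{Glitzner} likewise proceeds one unit at a time in his analogue for capacity changes.

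The closest argument to ours, and the simplest earlier one that we know, is that of~\cite[Theorem~4]{BCK}. It compares the partner of each agent with its predecessor in the partition, and defines two classes of agents, called out-dominated vertices and in-dominators. It then cuts every odd cycle into paths at the in-dominators and their predecessors, finds a further deleted or out-dominated vertex on an odd path by a case analysis, and balances the sizes of the two classes.

Making a given matching stable with the fewest swaps in the preference lists is polynomially solvable in bipartite graphs. This was shown by Boehmer et al.~\cite{BBHN} for unit capacities, and by Eiben et al.~\cite{Eiben} for arbitrary capacities through submodular minimization. For the $\ell_1$-norm, the exact bipartite algorithm and the general $2$-approximation of~\cite[Theorems~13 and~15]{BCK} define a cost function at each vertex by linear programs, prove it submodular by an exchange argument, and invoke Hochbaum's results on submodular vertex cover~\cite{Hochbaum}.

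\paragraph{Our results.}

We prove the deletion theorem for arbitrary graphs with strict preferences. We keep from~\cite{BCK} the idea of comparing partners with predecessors, but use it to select a single set, with one representative for each matched pair and each unmatched agent. This set is independent on the cycles of the partition, and counting it finishes the proof. There is no second class of agents, no decomposition into paths and no induction. As in~\cite{BCK}, the algorithm calls Tan's procedure to obtain a stable partition; our proof that its output is optimal cites nothing. The same count also gives the known variant in which prescribed agents must be matched unless they are deleted.

For preference modification with arbitrary positive capacities, we compute the cost at each vertex in closed form. The formula turns the bipartite problem into a minimum cut problem, and the $2$-approximation in general graphs follows from the bipartite case by doubling. Several ingredients here are borrowed. Assigning each non-matching edge to an end at which it is to be dominated comes from~\cite{Eiben,BCK}, and a related sum of minima appears for swap distance in~\cite[Claim~3.2.1]{Eiben}. Representing a truncated cardinality function by one extra node of a network is a standard device, see~\cite{KLT,JLB}. Passing to the bipartite double cover is the method of Nemhauser and Trotter~\cite{NT} for vertex cover.

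\medskip

Section~\ref{sec:prelim} fixes the terminology. The main theorem is proved in Section~\ref{sec:del}. Section~\ref{sec:opt}, which is independent of it, deals with preference modifications.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic notation.}

Throughout, $G=(V,E)$ is a finite simple graph, whose vertices are also called agents. We write $N(v)$ for the neighborhood of $v$ and $G-S$ for the subgraph induced by $V\setminus S$. If $X\subseteq E$, then $X(v)$ consists of the edges of $X$ that contain $v$. Symmetric difference is denoted by $\triangle$, and we put $[r]=\{1,\dots,r\}$ and $x^+=\max\{x,0\}$.

\paragraph{Stable matchings.}

In a \emph{roommates instance} $(G,>)$, every vertex $v$ has a strict linear order $>_v$ on $N(v)$. We append $v$ itself to this order as the worst option. Given a matching $M$, let $\mu(v)$ be the partner of $v$, with $\mu(v)=v$ when $v$ is unmatched. An edge $uv$ \emph{blocks} $M$ if $v>_u\mu(u)$ and $u>_v\mu(v)$, and $M$ is \emph{stable} if no edge blocks it.

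A \emph{stable partition} is a permutation $\pi$ of $V$ that maps every vertex to a neighbor or to itself and has the following two properties.\footnote{This is the usual form of the definition, see~\cite[Definition~2.5]{GM}. It is the one in the arXiv version of~\cite{BCK} when the conclusion of condition~(ii) there is read as a weak inequality, as the case $v=\pi(u)$ requires.}
\begin{itemize}\itemsep0em
  \item[(P1)] Every vertex $v$ satisfies $\pi(v)\geq_v\pi^{-1}(v)$.
  \item[(P2)] No edge $uv$ satisfies both $v>_u\pi^{-1}(u)$ and $u>_v\pi^{-1}(v)$.
\end{itemize}
The fixed points of $\pi$ are its \emph{singletons}. From now on, an \emph{odd cycle} of $\pi$ means a cycle of odd length at least three. All that we take from the theory of stable partitions is the following~\cite{Tan91a}.

\begin{Th}[Tan]\label{thm:tan}
Every roommates instance has a stable partition, and one can be computed in $O(|V|^2)$ time.
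\end{Th}

\section{Vertex deletion}
\label{sec:del}

Following~\cite{BCK}, call $S\subseteq V$ \emph{removable} if there is a stable matching in $G-S$ under the inherited preferences.

\problem{vertex-del-sr}
{A roommates instance $(G,>)$.}
{Find a removable set of minimum size.}

Algorithm~\ref{alg:del} is the procedure analyzed in~\cite{BCK}. Its optimality needs an argument because a removable set may avoid an odd cycle altogether.

\begin{algorithm}[h!]
\caption{Deleting one vertex from each odd cycle.}\label{alg:del}
\begin{algorithmic}[1]
  \State Compute a stable partition $\pi$ of $(G,>)$.
  \State Form $S$ by taking an arbitrary vertex from each odd cycle of $\pi$.
  \State Form $M$ by splitting each even cycle, and what remains of each odd cycle, into pairs of consecutive vertices.
  \State \textbf{return} $S$ and $M$.
\end{algorithmic}
\end{algorithm}

\begin{Th}\label{thm:main}
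Let $\pi$ be any stable partition of a roommates instance, and let $k$ be the number of its odd cycles. Then the minimum size of a removable set is $k$. Algorithm~\ref{alg:del} returns a smallest removable set $S$ and a stable matching of $G-S$ in $O(|V|^2)$ time.
\end{Th}

\begin{proof}
Step~1 takes $O(|V|^2)$ time by Theorem~\ref{thm:tan}, and the other steps take linear time. When run with $\pi$, the algorithm deletes $k$ vertices, so two claims remain.

\begin{Claim}\label{cl:feasible}
The matching $M$ returned by the algorithm is stable in $G-S$.
\end{Claim}

\begin{claimproof}
Every $v\notin S$, singletons included, has $\mu(v)\in\{\pi(v),\pi^{-1}(v)\}$, and hence $\mu(v)\geq_v\pi^{-1}(v)$ by (P1). A blocking edge would therefore violate (P2).
\end{claimproof}

\begin{Claim}\label{cl:bound}
Let $S$ be any removable set and $M$ any stable matching of $G-S$. Let $U$ be the set of unmatched vertices of $G-S$, and let $Z$ be the set of singletons of $\pi$. Then $|S|\geq k+|U\triangle Z|$.
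\end{Claim}

\begin{claimproof}
By (P2), each edge of $M$ has an end $v$ with
\begin{equation}\label{eq:select}
  \mu(v)\leq_v\pi^{-1}(v).
\end{equation}
Let $R$ consist of exactly one such end of each edge of $M$, together with the vertices of $U$, which satisfy~\eqref{eq:select} trivially. Then $2|R|=2|M|+2|U|=|V|-|S|+|U|$.

Suppose that $R$ contains distinct vertices $u$ and $v=\pi(u)$. By~\eqref{eq:select} and (P1),
\[
  \mu(v)\leq_v u \qquad\text{and}\qquad \mu(u)\leq_u\pi^{-1}(u)\leq_u v.
\]
Two vertices of $R$ are never partners in $M$, so $\mu(v)<_v u$ and $\mu(u)<_u v$. Thus $uv$ blocks $M$ in $G-S$, which is impossible.

Consequently, $R$ contains at most $\lfloor |C|/2\rfloor$ vertices of each cycle $C$ of $\pi$ of length at least two. A singleton in $R$ is unmatched, by~\eqref{eq:select}. Summing over the cycles, we get
\[
  |V|-|S|+|U| \;=\; 2|R| \;\leq\; \bigl(|V|-|Z|-k\bigr)+2|U\cap Z|,
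\]
which rearranges to the claim.
\end{claimproof}

The set returned is removable by Claim~\ref{cl:feasible}, and no removable set is smaller by Claim~\ref{cl:bound}.
\end{proof}

The term $|U\triangle Z|$ gives a little more. The next statement is the one that Chen and Schlotter derive from the Tan--Hsueh theorem in the proof of~\cite[Theorem~4]{CS}. For $T=V$, it is Tan's formula for a largest set of pairs that are stable among themselves.

\begin{Cor}
With $k$ and $Z$ as above, let $T\subseteq V$. The minimum size of a set $S$ such that $G-S$ has a stable matching covering $T\setminus S$ is $k+|T\cap Z|$.
\end{Cor}

\begin{proof}
Such a matching has $T\cap Z\subseteq Z\setminus U$, so Claim~\ref{cl:bound} gives the lower bound. It is attained by adding $T\cap Z$ to the set returned by Algorithm~\ref{alg:del} and keeping the matching.
\end{proof}

\begin{Rem}
For $S=\emptyset$, Claim~\ref{cl:bound} says that a stable matching of $G$ can exist only if $k=0$, and that it leaves exactly the singletons unmatched. Together with Claim~\ref{cl:feasible}, this recovers Tan's criterion for the existence of a stable matching~\cite{Tan91a}.
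\end{Rem}

\section{Preference modifications}
\label{sec:opt}

We now give every vertex $v$ a positive integer capacity $q(v)$ and a \emph{value} $p_v(e)\geq0$ for each $e\in E(v)$. Larger values are better, and ties are allowed. A set $M\subseteq E$ is a \emph{$q$-matching} if $|M(v)|\leq q(v)$ for all $v$, and $v$ is \emph{saturated} if equality holds. Put $F=E\setminus M$. Then $M$ is \emph{maximal} if each edge of $F$ has a saturated end.

An edge $e\in F(v)$ is \emph{dominated at $v$} if $v$ is saturated and $p_v(e)\leq p_v(f)$ for all $f\in M(v)$. The $q$-matching is \emph{weakly stable} if each edge of $F$ is dominated at one of its ends. Replacing $p$ by $p'$ costs $\cost(p')=\sum_{v\in V}\sum_{e\in E(v)}|p'_v(e)-p_v(e)|$.

\problem{$\ell_1$-min-pm}
{A graph $G$, capacities $q$, values $p$ and a maximal $q$-matching $M$.}
{Find cheapest nonnegative values $p'$ under which $M$ is weakly stable.}

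\begin{Th}\label{thm:bip}
If $G=(A,B;E)$ is bipartite, then \textsc{$\ell_1$-min-pm} reduces to one minimum cut computation in a network with $O(|E|^2)$ arcs. In particular, it is solvable in polynomial time.
\end{Th}

\begin{proof}
For $X\subseteq F$, let $c_v(X)$ be the least cost of changing the values of $v$ so that all edges of $X(v)$ are dominated at $v$. If $v$ is unsaturated, this is $0$ when $X(v)=\emptyset$ and $+\infty$ otherwise. Once we decide which edges are to be dominated in $A$ and which in $B$, the vertices act independently. Hence the optimum is the minimum over $X\subseteq F$ of
\begin{equation}\label{eq:split}
  \sum_{v\in A}c_v(X)+\sum_{v\in B}c_v(F\setminus X),
\end{equation}
and it is finite because $M$ is maximal.

List the number $0$ and all the values in $p$, without repetition, as $0=\lambda_0<\lambda_1<\dots<\lambda_r$. For $i\in[r]$ and a saturated vertex $v$, define
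\[
  \delta_i=\lambda_i-\lambda_{i-1},\qquad
  a_{v,i}=|\{f\in M(v)\mid p_v(f)<\lambda_i\}|,\qquad
  F_{v,i}=\{e\in F(v)\mid p_v(e)\geq\lambda_i\}.
\]

\begin{Claim}\label{cl:formula}
If $v$ is saturated, then $c_v(X)=\sum_{i=1}^r\delta_i\min\{a_{v,i},|X\cap F_{v,i}|\}$, and values attaining this cost can be found in polynomial time.
\end{Claim}

\begin{claimproof}
The edges of $X(v)$ are dominated at $v$ exactly if, for some threshold $\tau\geq0$, the new values are at least $\tau$ on $M(v)$ and at most $\tau$ on $X(v)$. For a fixed $\tau$, it is cheapest to move each offending value to $\tau$, which costs
\[
  \sum_{f\in M(v)}(\tau-p_v(f))^+ +\sum_{e\in X(v)}(p_v(e)-\tau)^+ .
\]
This function of $\tau$ is linear between consecutive $\lambda_i$ and nondecreasing beyond $\lambda_r$, so it is minimized at one of $\lambda_0,\dots,\lambda_r$. At $\tau=\lambda_j$ it equals
\begin{equation}\label{eq:levels}
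  \sum_{i\leq j}\delta_i\,a_{v,i}+\sum_{i>j}\delta_i\,|X\cap F_{v,i}|.
\end{equation}
As $a_{v,i}$ is nondecreasing in $i$ and $|X\cap F_{v,i}|$ is nonincreasing, the indices with $a_{v,i}\leq|X\cap F_{v,i}|$ form an initial segment $[j]$, possibly empty. For this $j$, the sum~\eqref{eq:levels} uses the smaller of the two terms at every index.
\end{claimproof}

Build a network whose nodes are a source $s$, a sink $t$, the elements of $F$, and the pairs $(v,i)$ with $v$ saturated and $i\in[r]$. Its arcs are as follows.
\begin{itemize}\itemsep0em
  \item For saturated $v\in A$ and $i\in[r]$, there is an arc from $s$ to $(v,i)$ of capacity $\delta_i a_{v,i}$, and an arc of capacity $\delta_i$ from $(v,i)$ to each $e\in F_{v,i}$.
  \item For unsaturated $v\in A$, there is an arc of infinite capacity from $s$ to each $e\in F(v)$.
  \item For $v\in B$, the same rules apply with $t$ in place of $s$ and all arcs reversed.
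\end{itemize}
Since $r\leq2|E|$, there are $O(|E|^2)$ arcs.

Consider the $s$--$t$ cuts in which the elements of $F$ on the sink side form a given set $X$. A node $(v,i)$ with $v\in A$ contributes $\delta_i a_{v,i}$ to the capacity if it lies on the sink side, and $\delta_i|X\cap F_{v,i}|$ otherwise. For $v\in B$, the two possibilities are $\delta_i a_{v,i}$ and $\delta_i|(F\setminus X)\cap F_{v,i}|$. These nodes are pairwise nonadjacent, so each can be placed on its cheaper side. The infinite arcs account for the unsaturated vertices. By Claim~\ref{cl:formula}, the least capacity of such a cut is therefore~\eqref{eq:split}. A minimum cut thus yields an optimal $X$, and the claim supplies the new values.
\end{proof}

For general graphs, the bipartite algorithm can be used as it stands.

\begin{Th}\label{thm:approx}
In arbitrary graphs, a solution of \textsc{$\ell_1$-min-pm} of cost at most twice the optimum can be found in polynomial time.
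\end{Th}

\begin{proof}
Replace each vertex $v$ by copies $v^1,v^2$ and each edge $uv$ by the edges $u^1v^2$ and $u^2v^1$. The copies inherit capacities, values and membership in $M$, so the new $q$-matching is again maximal. The new instance is bipartite, and copying an optimal solution of the original one shows that its optimum is at most $2\OPT$, where $\OPT$ is the original optimum. Solve it by Theorem~\ref{thm:bip}, and regard the values obtained at $v^j$ as a function $p^j_v$ on $E(v)$. Set
\[
  p'_v(e)=\begin{cases}
    \max\{p^1_v(e),p^2_v(e)\} & \text{if } e\in M(v),\\
    \min\{p^1_v(e),p^2_v(e)\} & \text{if } e\in F(v).
  \end{cases}
\]
Every $e\in F$ has a copy that is dominated at some vertex $v^j$. Then $v$ is saturated and $p'_v(e)\leq p^j_v(e)\leq p^j_v(f)\leq p'_v(f)$ for all $f\in M(v)$, so $M$ is weakly stable under $p'$. Each entry of $p'$ equals the corresponding entry of $p^1$ or of $p^2$, whence $\cost(p')\leq\cost(p^1)+\cost(p^2)\leq2\OPT$.
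\end{proof}

\begin{Rem}
Both proofs cover the extensions in~\cite{BCK}. A nonnegative price per unit of change at $v$ multiplies the finite capacities of the arcs created for $v$.

If nonnegative bounds $\ell_v(e)\leq p'_v(e)\leq u_v(e)$ are imposed, first move each $p_v(e)$ to the nearest point of its interval. This lowers the cost of all feasible solutions by the same amount. Then include the bounds among the $\lambda_i$. The only change in Claim~\ref{cl:formula} is that the threshold must satisfy $\ell_v(e)\leq\tau$ for all $e\in X(v)$ and $\tau\leq u_v(f)$ for all $f\in M(v)$. To enforce this in~\eqref{eq:levels}, set $a_{v,i}=+\infty$ when $\lambda_i>\min_{f\in M(v)}u_v(f)$, and count $e$ with infinite weight in $|X\cap F_{v,i}|$ when $\lambda_i\leq\ell_v(e)$. Both sequences remain monotone, so the claim still holds, and the corresponding arcs receive infinite capacity. The instance is infeasible exactly when every cut is infinite. The maxima and minima in Theorem~\ref{thm:approx} respect the bounds.
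\end{Rem}

\end{document}
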